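# Analysis of the Lossless Elimination Window for Priority-First Search Decoding of Binary Convolutional Codes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The maximum-likelihood sequential decoding algorithm (MLSDA) searches a code trellis in order of increasing path metric. Shieh, Chen and Han shortened this search by *early elimination*, which drops any top path lying $\Delta$ or more levels behind the deepest expanded node. They estimated the window $\Delta$ at which the resulting degradation is negligible. This work asks for the window at which there is no degradation at all.

For hard decisions and random time-varying linear codes of fixed rate $R$ and growing memory $m$, with frame length superlinear and subexponential in $m$, we find a sharp threshold $\kappa(R)m$. With probability tending to one, windows above the threshold give a maximum-likelihood (ML) output for *every* received word, and windows below it do not. The constant is explicit, with $\kappa(1/2)\approx8.59$ and $\kappa(1/3)\approx5.80$. For a fixed time-invariant code with a minimal-basic encoder, a window independent of the frame length is exactly ML whenever the ratio of the largest to the smallest symbol reliability is bounded. On the unquantized Gaussian channel no fixed window is exactly ML, unless the code is a block code with delayed outputs. Apart from that exception, non-ML outputs occur at the rate $\exp\{-\alpha\Delta\log\Delta+O(\Delta)\}$ per trellis level. Here $\alpha$ is a computable rational invariant of the code and does not depend on the signal-to-noise ratio.

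**Index Terms**

Sequential decoding, maximum-likelihood, early elimination, covering radius, minimal codewords

## I. Introduction

The Viterbi algorithm finds an ML codeword by visiting every node of the code trellis. Practical decoders usually trade this guarantee for a finite window. The best-known example is path truncation. Forney [7] showed by random coding that a truncation window of about $5.8$ constraint lengths makes the added error negligible at the cutoff rate of a very noisy channel. Hemmati and Costello [10] bounded the added error for specific codes.

The MLSDA of Han, Chen and Wu [8] saves work differently. It is a priority-first search with a nonnegative metric, so it is ML without having to visit every node. In a long frame, however, the search keeps returning to nodes far behind its front. Shieh, Chen and Han [15], [16] therefore proposed to eliminate a top path that trails the deepest expanded node by $\Delta$ levels. For rate one-half, the random coding analysis of [15] suggests a window of two constraint lengths on the binary symmetric channel (BSC). Shieh's thesis [17] gives about $2.2$ constraint lengths for the BSC and $3$ for the additive white Gaussian noise (AWGN) channel; see also [18]. The goal throughout is near-ML performance, as it is for truncation.

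Pruning rules that preserve the ML output are also known. The closest to our subject is that of Luo [13], who certifies an ML symbol by testing the likelihoods in a neighborhood of it. Early elimination performs no such test. It compares two levels and discards a path without a certificate.

In this paper we ask whether early elimination is nevertheless *exactly* ML once its window is wide enough. We obtain three answers.

1. For hard decisions and random time-varying linear codes of large memory, exactness for all received words sets in at $(\kappa(R)+o(1))m$ levels, for frame lengths superlinear and subexponential in $m$ (Theorem 1). Zero degradation thus costs only a constant factor over the windows quoted above.
2. For every time-invariant code with a minimal-basic encoder, an explicit finite window is exact when the symbol reliabilities have bounded ratio (Theorem 2).
3. For such a code on the AWGN channel, block codes with delayed outputs excepted, the probability of a non-ML output decays like $(\Delta!)^{-\alpha}$ up to exponential factors (Theorem 3). This is faster than any exponential in $\Delta$.

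The proofs use several established ideas. Bounding a metric difference by a short connecting path is standard for Viterbi decoders [9], and playing it against the distance between unmerged paths appears in [13]. Our count of light trellis segments is the one used for active distances [11]. Our covering argument adapts to a trellis the technique of adjoining random generators [2], [4]; covering radii of convolutional codes were studied in [3]. Minimal codewords are treated in [1].

Section II fixes the model. Section III gives a necessary and a sufficient condition for a non-ML output. Section IV treats random codes, and Section V treats fixed codes. Section VI gives numerical values and an exact example, and Section VII concludes.

Logarithms are natural unless a base is shown, and $h$ denotes the binary entropy in bits.

## II. Preliminaries

### A. System Model and the Decoder

Consider a binary $(n,k,m)$ convolutional code with $1\le k<n$, $m\ge1$ and rate $R=k/n$. Its trellis has $T=L+m$ sections, and section $t$ joins level $t$ to level $t+1$. A *path* starts at the zero state at level $0$. It is *complete* if it ends at the zero state at level $T$. Paths are added modulo two, and $x_j$ is the $j$th code bit of path $x$.

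Let $\phi_j$ be the log-likelihood ratio of position $j$, and let $y_j$ be its hard decision. Path $x$ *pays* $|\phi_j|$ at position $j$ if $x_j\ne y_j$. Write $\mu_{s,t}(x)$ for its total payment on sections $[s,t)$, and put $\mu_t(x)=\mu_{0,t}(x)$. The ML paths are the complete paths that minimize $\mu_T$. By *hard decisions* we mean that every $|\phi_j|=1$, which is the BSC after scaling.

The decoder of [15], with window $\Delta\ge1$, can be stated as follows.

**<MLSDA with Early Elimination>**

*Step 1. Put the origin in the Open Stack and set $\ell_{\max}=0$.*

*Step 2. Remove the top path, which is one of least metric. Ties go to the greater level, and remaining ties are broken arbitrarily. If this path is complete, output it and stop. If its level is at most $\ell_{\max}-\Delta$, eliminate it and repeat Step 2.*

*Step 3. Otherwise expand it: raise $\ell_{\max}$ to its level if necessary, close its end node, and generate its successors. Discard the successors that end at closed nodes. Insert the others, keeping one path of least metric for each node. Go to Step 2.*

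The metrics of successive top paths never decrease, and every proper prefix of a generated path has been expanded. After the first expansion the stack holds a path of level $\ell_{\max}+1$ whenever Step 2 begins, so there is always an output.

A *loss* occurs if the output is not an ML path. A window is *lossless* for a class of received words if none of them causes a loss.

### B. The Two Classes of Codes

In Section IV the code is random and time-varying. The input blocks $u_t\in\{0,1\}^k$ vanish outside $[0,L)$. The *register* at section $t$ is $(u_t,\ldots,u_{t-m})$, and the branch label is its product with a $k(m+1)\times n$ binary matrix $G_t$. These matrices are independent and uniform. A nonzero register therefore has a uniform label, and two distinct nonzero registers have independent labels.

In Section V the code is fixed and time-invariant. It has a minimal-basic encoder in controller canonical form, with $2^\nu$ states, where $\nu\le km$. Its trellis consists of all paths between the zero states at levels $0$ and $T$. This is the usual zero-tail trellis when all $k$ shift registers have length $m$. We use three standard properties [6], [12].

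- **(F1)** Any state can be driven to any state in exactly $m$ branches.
- **(F2)** A branch with zero label that starts or ends at the zero state is the zero branch.
- **(F3)** A run of $\nu$ branches with zero labels stays in the zero state.

## III. Conditions for a Loss

### A. A Necessary Condition

Suppose that a loss occurs. Call a path *good* if it is a prefix of an ML path, and let $\ell$ be the greatest level of a good path that is ever generated, counting the origin. No good path of level $\ell$ or more is expanded, since it would generate a deeper good path.

Consider a generated good path of level $\ell$. Its end node was not already closed, because the path that closed it would have had no greater metric and would have been good. So a good path ending at this node enters the Open Stack, and merging can replace it only by another good path. Its metric is below that of the output, so it reaches the top. It is neither output nor expanded. Hence it is eliminated.

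Let $x$ be an ML path extending it. At the time of the elimination, some path $z$ of level $\ell+\Delta<T$ has been expanded, and therefore

$$\mu_{\ell+\Delta}(z)\le\mu_\ell(x).\tag{1}$$

The level-$\ell$ prefix of $z$ was also expanded, so it is not good. Consequently, if a path $w$ follows $z$ up to a level $s\ge\ell$ and meets $x$ at a level $t\ge s$, then

$$\mu_t(x)<\mu_s(z)+\mu_{s,t}(w).\tag{2}$$

Taking $w=z$ and comparing with (1), we see that $x$ and $z$ share no node at levels $\ell,\ldots,\ell+\Delta$. For these levels, (1) also gives

$$\Gamma_t\triangleq\mu_t(x)-\mu_t(z)\ge\mu_{\ell,t}(x)+\mu_{t,\ell+\Delta}(z).\tag{3}$$

Assume now that, for some $\tau\le\Delta$, any two nodes $\tau$ levels apart can be joined by a *bridge* of metric at most $B$. Applying (2) to a bridge over the first $\tau$ sections of the window $[\ell,\ell+\Delta)$ gives $\mu_\ell(x)<\mu_\ell(z)+B$. Applying it to the last $\tau$ sections gives $\mu_{\ell+\Delta}(x)<\mu_{\ell+\Delta}(z)+B$. By (1), each of $x$ and $z$ then pays less than $B$ in the window. One of them pays wherever they differ, so

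$$\sum_{j\text{ in the window}:\ x_j\ne z_j}|\phi_j|<2B.\tag{4}$$

**Lemma 1.** *Every loss yields an ML path $x$, a level $\ell$, and a path $z$ whose level-$\ell$ prefix is not good, such that (1)–(3) hold and the two paths are unmerged throughout the window. If bridges of length $\tau\le\Delta$ and metric at most $B$ exist, then (4) holds as well.*

### B. A Sufficient Condition

Let $x$ be a complete path, and let $z$ coincide with $x$ up to level $a$. Suppose that $a<\ell$, that $\ell+\Delta<T$, and that

$$\mu_t(z)<\mu_t(x)\ \text{ for }a<t\le\ell,\qquad\mu_{\ell+\Delta}(z)\le\mu_\ell(x).\tag{5}$$

Assume that $x$ is output, so that all its proper prefixes are expanded. Call the level-$t$ node of $z$ *settled* once it has been closed by a path of metric at most $\mu_t(z)$. We claim that, for $a<t\le\ell+\Delta$, this node is settled before the prefix of $x$ of level $t'=\min(t,\ell)$ reaches the top.

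The preceding node of $z$ is settled before that time, by induction or because it lies on $x$. When it is expanded, the level-$t$ node may already be closed, in which case it is settled because top metrics never decrease. Otherwise the node has a stack entry of metric at most $\mu_t(z)$. By (5) and the tie rule, this entry precedes the level-$t'$ prefix of $x$. If the entry were eliminated, that prefix would be eliminated too, since $t'\le t$. So the entry is expanded, which proves the claim.

At $t=\ell+\Delta$ the claim forces the elimination of the level-$\ell$ prefix of $x$, a contradiction.

**Lemma 2.** *Under (5), the decoder does not output $x$.*

## IV. Analysis of the Lossless Window for Random Codes with Hard Decisions

In this section $n$ and $k$ are fixed, while $m\to\infty$, $T/m\to\infty$ and $\log T=o(m)$. Define

$$\sigma=2^{1-R}-1,\qquad b=\frac{R}{-\log_2\sigma},\qquad p=\frac{\sigma}{1+\sigma},\qquad\theta=\frac bp.$$

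The quantity $bnm$ is Costello's asymptotic bound on the free distance [5]. Let $\kappa=\kappa(R)>4b$ solve

$$\kappa\left[1-R-h(2b/\kappa)\right]=R.\tag{6}$$

The left side is negative at $4b$, and once positive it increases to infinity. The solution is therefore unique. Put $q=2b/\kappa$. Since $h(p)=1-R-p\log_2\sigma$, we have

$$1-h(p)=R(1-1/\theta),\qquad1-h(q)=R(1+1/\kappa).\tag{7}$$

In particular, $\theta>1$, $q<p<1/2$ and $\kappa>2\theta$.

### A. A Covering Property

We need to steer a path close to an arbitrary target word. Let $J$ be an interval of sections, $I\subseteq[0,L)$ an interval of input times, and $\pi$ a density, of one of two types.

- *Type I:* $|J|=\lfloor\theta m\rfloor$, $I$ is $J$ without its last $m$ times, and $\pi=p$.
- *Type II:* $|J|=\lfloor\kappa m\rfloor$, $I$ is $J$ together with the preceding $m$ times, and $\pi=q$.

By (7), $R|I|/|J|\to1-h(\pi)$ in both cases. A word on $J$ is *$(\pi,\varepsilon)$-regular* if its weight on every subinterval $J'$ is within $\varepsilon m$ of $\pi n|J'|$. Write $\mathrm{enc}(u)$ for the labels that input $u$ produces on $J$.

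Fix a small $\varepsilon>0$. Choose $\pi'\in(\pi,1/2)$ with $(\pi'-\pi)n\kappa\le\varepsilon/3$. Then choose an integer $Q\ge3$ such that, for both types and all large $m$,

$$(1-2/Q)R|I|/|J|\ge1-h(\pi').\tag{8}$$

Let $\mathcal U$ be the space of inputs supported on $I$ that vanish at all times congruent to $0$ or $1$ modulo $Q$. Let $\mathcal E$ be the set of words on $J$ whose weight on every subinterval $J'$ is within $m^{2/3}$ of $\pi'n|J'|$. We first show that $\mathcal A=\mathrm{enc}(\mathcal U)+\mathcal E$ is large.

Draw $u,u'$ uniformly from $\mathcal U$. Draw $e,e'$ from the Bernoulli$(\pi')$ law conditioned on $\mathcal E$, an event whose probability tends to one by Hoeffding's inequality. All four draws are independent. Let $Z\subseteq J$ be the set of sections where $w=u+u'$ has zero register, and put $j=|Z|$. A nonzero input block occupies the register for $m+1$ sections. Hence $Z$ consists of $O(1)$ intervals and has polynomially many possible values.

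Each possible value of $Z$ forces $w$ to vanish at no fewer than $j|I|/|J|$ times in $I$, and the forced times form $O(1)$ intervals:

- For Type II with $j>0$, at least $j+m$ times are forced.
- For Type I with $Z=J$, all of $I$ is forced.
- For Type I with $Z\ne J$, take $t_0$ with $w_{t_0}\ne0$. A section $t\in Z$ with $t<t_0$ forces time $t$, and one with $t>t_0+m$ forces time $t-m$. These are $j$ distinct times in $I$.

By (8), a given $Z$ therefore has probability at most $2^{-nj(1-h(\pi'))+O(1)}$. The words $e$ and $e'$ agree on $Z$ with probability at most $2^{-njh(\pi')+o(m)}$. Outside $Z$, the word $\mathrm{enc}(w)$ is uniform over the ensemble. Averaged over the ensemble, this gives

$$\Pr\{\mathrm{enc}(u)+e=\mathrm{enc}(u')+e'\}\le2^{-n|J|+o(m)}.$$

For each code, this collision probability is at least $1/|\mathcal A|$. Put $N=\lfloor\varepsilon m/(12nQ)\rfloor$. By Markov's inequality, $\mathcal A$ has density at least $2^{-N/4}$ among the words on $J$, except with probability $2^{-N/4+o(m)}$.

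Next we enlarge $\mathcal U$. For $1\le i\le2N$, let input $g_i$ equal $(1,0,\ldots,0)$ at the times in $I$ congruent to $1+Qi$ modulo $2QN$, and zero elsewhere. Let $J^\circ$ be $J$ without its first and last $2QN$ sections. Since $\varepsilon$ is small, $2QN\le\min(m,|I|)$, so every $g_i$ has nonzero register throughout $J^\circ$. The $g_i$ and $\mathcal U$ use disjoint rows of each $G_t$. Thus, on $J^\circ$, the words $\mathrm{enc}(g_i)$ are uniform and independent of each other and of $\mathcal A$.

Restrict all words to $J^\circ$, which does not decrease the density of $\mathcal A$. The translates of a fixed word by the $2^N-1$ nonempty sums of $\mathrm{enc}(g_1),\ldots,\mathrm{enc}(g_N)$ are uniform and pairwise independent. By Chebyshev's inequality, they all miss $\mathcal A$ with probability at most $2^{1-3N/4}$. After these $N$ generators are adjoined, the uncovered words therefore have density $\zeta\le2^{-N/2}$, except with probability $2^{1-N/4}$.

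Each further generator intersects the uncovered set with a uniform translate of itself. The new density has mean $\zeta^2$, so it is at most $\zeta^{3/2}$ except with probability $2^{-N/4}$. After $O(1)$ such steps the density is below $2^{-n|J|}$, and nothing is uncovered.

Finally, a word that agrees on $J^\circ$ with a member of $\mathcal E$ is $(\pi,\varepsilon)$-regular, because

$$m^{2/3}+(\pi'-\pi)n|J|+4QNn\le\varepsilon m.$$

The total failure probability is exponentially small in $m$, so we may take a union bound over the at most $2T$ pairs $(I,J)$.

**Lemma 3.** *For every $\varepsilon>0$ there is an integer $Q$ such that the following holds with probability tending to one. For every pair $(I,J)$ of either type and every word $v$ on $J$, some input $u$, supported on $I$ and zero at all multiples of $Q$, makes $v+\mathrm{enc}(u)$ a $(\pi,\varepsilon)$-regular word.*

### B. Windows Above the Threshold

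Put $\tau=\lfloor\theta m\rfloor$. Adding a Type I input to a path does not change its states at the two ends of $J$. By Lemma 3, for every received word, any two nodes $\tau$ levels apart are joined by a bridge of metric at most $B=(bn+\varepsilon)m$.

Fix $\eta>0$, let $\Delta_1=\lceil(\kappa+\eta)m\rceil$, and take $\varepsilon$ so small that $2B\le qn\Delta_1$. Suppose that some window $\Delta\ge\Delta_1$ causes a loss. By Lemma 1, the path $x+z$ has nonzero registers on $\Delta_1$ consecutive sections and has weight at most $qn\Delta_1$ there. By (7), the expected number of such segments is at most

$$T\,2^{k(\Delta_1+m)}\,2^{-n\Delta_1(1-h(q))}\le T\,2^{-k\eta m/\kappa}\longrightarrow0.$$

With probability tending to one, all windows $\Delta\ge\Delta_1$ are therefore lossless.

### C. Windows Below the Threshold

We now construct a received word that defeats every $\Delta\le(\kappa-\eta)m$, where $0<\eta<\kappa$. Choose $\xi>0$ with $7\xi\le b$ and $5\xi\le q\eta$, small enough that $q'=q+6\xi$ satisfies $q'<1/2$ and $h(q')<1-R$. Put $M=\lfloor(b-\xi)nm\rfloor$. A sufficiently small $\varepsilon<\xi$ will be fixed below, and $Q$ is then taken from Lemma 3.

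*1) The competing path.* Let $a\in[0,m)$ be a multiple of $Q$, and set

$$J_1=[a,a+\tau),\qquad J_2=[a+\tau,a'),\qquad a'=a+\tau+\lfloor\kappa m\rfloor.$$

A *candidate* is a path $z$ of level $a'$, for some such $a$, with the following properties.

- Its input vanishes before $a$ and has a *marker* $(1,0,\ldots,0)$ at every multiple of $Q$ in $[a,a')$.
- Its label in section $a$ is nonzero.
- Its labels are $(p,\varepsilon)$-regular on $J_1$ and $(q,\varepsilon)$-regular on $J_2$.

A candidate exists with probability tending to one. Choose $a$ so that the first row of $G_a$ is nonzero, and start from the markers alone. Apply Lemma 3 first to $J_2$ and then to $J_1$. The second adjustment does not affect $J_2$.

The markers keep the register nonzero on $[a,a')$. By (7), the expected number of candidates is at most

$$m\,2^{k(|J_1|+|J_2|)-n|J_1|(1-h(p))-n|J_2|(1-h(q))+O(\varepsilon)m}=2^{O(\varepsilon)m+o(m)}.\tag{9}$$

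The constant in $O(\varepsilon)$ depends only on $n$ and $k$.

*2) The received word.* For large $m$, a candidate has between $M$ and $M+2\xi nm$ ones on $J_1$, and between $3M$ and $4M$ ones in all. Number them from left to right. Let $y$ be one at those numbered $1,\ldots,M$ and $2M+1,\ldots,3M$, and zero everywhere else.

Let $x$ be the all-zero path, and let $\ell\le a+\tau$ be the first level at which $\mu_\ell(x)=M$. The path $z$ pays nothing before section $\ell-1$ and less than $n$ in that section, while $x$ already pays in section $a$. This gives the first part of (5).

If $\Delta\le(\kappa-\eta)m$, the number of ones of $z$ before level $\ell+\Delta$ is at most

$$bnm+qn(\kappa-\eta)m+2\varepsilon m\le3M.$$

Hence $\mu_{\ell+\Delta}(z)\le M$, and by Lemma 2 the decoder does not output $x$. It remains to show that $x$ is the only ML path.

As the ones of $z$ are passed, $\Gamma_t=\mu_t(x)-\mu_t(z)$ rises to $M$, falls to $0$, rises to $M$, and falls by at most $M$. Thus $\Gamma_t\ge0$. Put $\Gamma_t=0$ for $t>a'$. We claim that, for all $t<t'$,

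$$\Gamma_t+\mu_{t,t'}(x)\le\max\{M,\ qn(t'-t)+3\xi nm\}.\tag{10}$$

Let $i$ and $i'$ count the ones of $z$ before levels $t$ and $t'$. If $i'\le2M$ or $i\ge2M$, the left side is at most $M$. Otherwise it is at most $i'-\max(i,M)$, which counts the ones in $[t,t')$ numbered above $M$. At most $2\xi nm$ of these lie in $J_1$, and at most $qn(t'-t)+\varepsilon m$ lie in $J_2$. This proves (10).

*3) The other paths.* For a complete path $w$, call $t$ a *zero section* if its register is zero. Call $t$ a *$z$-section* if $t<a'$ and its register equals that of $z$. Regard $-1$ and $T$ as zero sections. A *stretch* is a maximal run $[t,t')$ of sections of neither kind.

Every stretch has length $\lambda=t'-t>m-Q$. To see this, suppose $\lambda\le m$. The registers at sections $t-1$ and $t'$ then determine all registers between them, so these two sections cannot be of the same kind. The two kinds coincide before $a$, so $a\le t-1<a'$. The input of $z$ must vanish at the $m-\lambda$ times common to the two registers, which end at $t-1$. The markers then force $m-\lambda<Q$.

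For given $t$ and $\lambda$, the kinds of the two bordering sections leave only $\max(\lambda-m,0)$ input blocks undetermined. There are thus at most $4\cdot2^{k(\lambda-m+Q)}$ register sequences for a stretch.

Fix the input of a candidate and condition on its labels, which fixes $y$. The labels of each stretch remain uniform, since its registers are nonzero and differ from those of $z$. Call a stretch *cheap* if its metric is at most $\max(M,q'n\lambda)$.

For given $t$ and $\lambda$, the Chernoff bound shows that the expected number of stretches of metric at most $M$ is at most

$$4\cdot2^{k(\lambda-m+Q)}\sigma^{-M}\left(\frac{1+\sigma}{2}\right)^{n\lambda}\le4\cdot2^{kQ}\sigma^{\xi nm}.$$

Here we used $(1+\sigma)/2=\sigma^b=2^{-R}$. This bound is needed only for the $O(m)$ lengths with $q'n\lambda\le M$. The expected number of stretches of metric at most $q'n\lambda$ is at most

$$4\cdot2^{kQ}\,2^{-km}\,2^{-n\lambda(1-R-h(q'))},$$

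which is summable in $\lambda$. Summing over $t$ and $\lambda$, the conditional probability of a cheap stretch is at most $\sigma^{\xi nm}2^{o(m)}$.

Now fix $\varepsilon$ so small that the product of this bound and (9) tends to zero. With probability tending to one, no candidate has a cheap stretch. Since $\lambda\ge m/2$, inequality (10) then shows that every stretch satisfies

$$\mu_{t,t'}(w)-\mu_{t,t'}(x)>\Gamma_t.\tag{11}$$

Let $w\ne x$, and evaluate $\mu_T(w)-\mu_T(x)$ section by section. Zero sections contribute nothing. A maximal run $[s,t)$ of $z$-sections within $[a,a')$ contributes $\Gamma_s-\Gamma_t\ge-\Gamma_t$. This run is followed by a stretch starting at $t$, because the next register still holds a marker. By (11), the run and that stretch together contribute a positive amount, as does every other stretch. There is at least one stretch, so $x$ is the unique ML path.

Sections IV-B and IV-C prove the following.

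**Theorem 1.** *Fix $n$, $k$ and $\eta>0$, and let $m\to\infty$ with $T/m\to\infty$ and $\log T=o(m)$. Let $\kappa$ be given by (6). With probability tending to one, a random time-varying code has both of the following properties under hard decisions.*

1. *Every window $\Delta\ge(\kappa+\eta)m$ gives an ML output for every received word.*
2. *There is a received word for which every window $\Delta\le(\kappa-\eta)m$ gives a non-ML output.*

## V. Analysis of the Loss for Fixed Codes with Soft Decisions

### A. The Distance That Governs a Loss

Fix a time-invariant code as in Section II-B. A *codeword* here has finite support. By (F2), its path is in the zero state before its first nonzero section and after its last.

A nonzero codeword is *minimal* if its support contains the support of no other nonzero codeword. Every binary codeword is a sum of minimal codewords with disjoint supports. A codeword *straddles* the window $[\ell,\ell+\Delta)$ if it has a one before the window and a one after it. Let $d(\Delta)$ be the least weight inside the window of a straddling minimal codeword, with $d(\Delta)=\infty$ if there is none.

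A straddling minimal codeword avoids the zero state throughout the window, since otherwise it would split. By (F3),

$$d(\Delta)\ge\lfloor\Delta/\nu\rfloor.\tag{12}$$

Take $x$ and $z$ from Lemma 1 and extend $z$ to a complete path. Decompose $x+z$ into disjoint minimal codewords, and let $u$ be the sum of those with a one before the window. Suppose that none of them straddles it. Then $u$ vanishes after the window.

The path $x+u$ follows $z$ up to level $\ell$, so it is not ML. Since $u$ is supported where $x$ and $z$ differ,

$$\mu_T(x+u)+\mu_T(z+u)=\mu_T(x)+\mu_T(z).$$

Hence $\mu_T(z+u)<\mu_T(z)$, and therefore

$$\mu_{\ell+\Delta}(z+u)<\mu_{\ell+\Delta}(z)\le\mu_\ell(x)=\mu_\ell(z+u).$$

This is impossible, because metrics do not decrease along a path.

**Lemma 4.** *The paths $x$ and $z$ of Lemma 1 differ in at least $d(\Delta)$ positions of the window.*

If all reliabilities lie in $[A,\Lambda A]$ with $A>0$, then (F1) supplies bridges with $\tau=m$ and $B=nm\Lambda A$. For $\Delta\ge m$, a loss then implies $d(\Delta)<2nm\Lambda$ by (4). Together with (12), this gives our second result.

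**Theorem 2.** *For a time-invariant code with a minimal-basic encoder, every window $\Delta\ge m$ with $d(\Delta)\ge2nm\Lambda$ is lossless for all received words with $0<\max_j|\phi_j|\le\Lambda\min_j|\phi_j|<\infty$, at every frame length. In particular, $\Delta\ge\nu\lceil2nm\Lambda\rceil$ suffices.*

### B. Computation of the Slope

We now compute $d(\Delta)$ from a finite graph. Its vertices are the pairs $(S,U)$, where $U$ is a subspace of the state space and $S$ is a state outside $U$. Given a branch $S\to S'$ with label $v$, let $U'$ consist of the end states of all branches that start in $U$ and have labels supported within that of $v$. If $S'\notin U'$, draw an edge from $(S,U)$ to $(S',U')$ whose weight is the Hamming weight of $v$.

A straddling minimal codeword $c$ with states $S_t$ gives a walk of $\Delta$ edges from $(S_\ell,\{0\})$. Indeed, suppose that $S_t\in U_t$ at some level of the window. Then some path is zero up to level $\ell$, stays within the support of $c$, and joins $c$ at level $t$. Continuing along $c$ gives a nonzero codeword of strictly smaller support, a contradiction.

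Conversely, take a walk of $\Delta$ edges. Extend its underlying trellis segment by $m$ branches on each side to form a codeword, and decompose this codeword into disjoint minimal ones. Suppose that none straddles the window. The sum of those with a one after the window is then in state zero at level $\ell$ and in state $S_{\ell+\Delta}$ at level $\ell+\Delta$. This puts $S_{\ell+\Delta}$ in $U_{\ell+\Delta}$, again a contradiction.

Thus $d(\Delta)$ is the least weight of a walk of $\Delta$ edges. When it is finite, the construction also gives a straddling minimal codeword of total weight at most $d(\Delta)+2nm$.

Suppose that the graph has a cycle. Let $V$ be its number of vertices and $\alpha$ its least mean cycle weight. Deleting cycles from a walk gives the first inequality below, and averaging over starting points on an optimal cycle gives the second:

$$\alpha(\Delta-V)\le d(\Delta)\le\alpha\Delta.\tag{13}$$

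The number $\alpha$ is rational, and $\alpha\ge1/\nu$ by (12).

If the graph has no cycle, call the code *degenerate*. Its minimal codewords have bounded span, and by Lemma 4 a finite window is lossless on every channel.

The degenerate codes are exactly the block codes of length $n$ with delayed output streams. To see this, recall that being equal or lying in a common minimal codeword is an equivalence relation on positions, and that the code is the direct sum of its restrictions to the classes [14, Ch. 4]. Bounded span makes the classes finite. Time shifts permute the classes, so a finite class meets each output stream at most once, and suitable delays place it in one section. The converse is immediate. For $k=1$, degeneracy means that every nonzero generator polynomial is a monomial.

### C. Upper Bound on the Loss Probability

Let the code be nondegenerate and the channel memoryless. We assume the following.

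**(C)** *Given either input bit, $\phi_j$ has a bounded density that is continuous and positive at zero, and $\mathrm E\,e^{\beta|\phi_j|}<\infty$ for some $\beta>0$.*

The AWGN channel with antipodal signaling satisfies (C) at every signal-to-noise ratio. Below we condition on the transmitted codeword, and constants depend only on the code and the channel.

Suppose that a loss occurs with $\Delta\ge2m$, and put $D=\Delta-m$. For $\ell\le t\le\ell+D$, inequalities (2) and (3), applied with a bridge of $m$ sections, give

$$\mu_{\ell,t}(x)+\mu_{t,\ell+\Delta}(z)\le\sum_{j\text{ in }[t,t+m)}|\phi_j|.$$

We add these $D+1$ inequalities. Let $F$ be the set of positions in $[\ell,\ell+D)$ where $x$ and $z$ differ. By Lemma 4, $|F|\ge d(\Delta)-nm$. A position $j\in F$ in section $\ell+i$ is counted $D-i$ times on the left if $x$ pays there, and $i+1$ times if $z$ does. With $\omega_j=\min(i+1,D-i)$, we obtain

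$$\sum_{j\in F}\omega_j|\phi_j|\le m\sum_{j\text{ in the window}}|\phi_j|.\tag{14}$$

For fixed $\ell$ and $F$, the Chernoff bound shows that (14) has probability at most

$$\prod_{j\text{ in the window}}\mathrm E\exp\left\{\beta\left(1-\frac{\omega_j\mathbf 1_{j\in F}}{m}\right)|\phi_j|\right\}\le K_0^{n\Delta}\prod_{j\in F}\omega_j^{-1}$$

for a constant $K_0$. The factors with $j\in F$ and $\omega_j\ge2m$ are $O(1/\omega_j)$ because the density is bounded. The other factors are bounded by the exponential moment.

Since $\omega_j\le D$ and $\prod_{i<D}\min(i+1,D-i)\ge D!/2^D\ge(D/2e)^D$, we have

$$\prod_{j\in F}\omega_j\ge D^{|F|}(2e)^{-nD}.$$

There are at most $T2^{n\Delta}$ choices of $\ell$ and $F$. By (13), the probability of a loss satisfies

$$P_{\rm loss}\le T\exp\{-\alpha\Delta\log\Delta+O(\Delta)\}.\tag{15}$$

### D. Lower Bound on the Loss Probability

Let $v$ be the transmitted codeword. By (C), we can choose $0<A<A'$ such that the event $\{y_j=v_j,\ A\le|\phi_j|\le A'\}$ has positive probability for both values of $v_j$. Choose a constant $g\ge2m$ with $\lfloor g/\nu\rfloor A>2nmA'$.

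Section V-B provides a minimal codeword $c$ that spans at least $\Delta+2$ sections and has weight at most $\alpha\Delta+2nm$. Shift it so that it begins in section $a$, and let $F$ be its support in sections $a,\ldots,a+\Delta$. This is a proper subset of the support of $c$, so it supports no nonzero codeword.

Add a guard of $g$ sections on each side of these $\Delta+1$ sections. Consider the following event on the resulting block.

- For $j\in F$, we have $y_j\ne v_j$ and $0<|\phi_j|<A/(n(\Delta+1))$.
- At every other position, we have $y_j=v_j$ and $A\le|\phi_j|\le A'$.

Each condition of the first kind has probability of order $1/\Delta$. The event therefore has probability at least $\exp\{-\alpha\Delta\log\Delta-O(\Delta)\}$.

On this event, let $x$ be any ML path. It meets $v$ in each guard. Otherwise, by (F3), it would pay at least $\lfloor g/\nu\rfloor A$ there, whereas bridging to $v$ and back costs at most $2nmA'$. Between the two meeting points, $x$ pays no more than $v$, which pays less than $A$. So $x+v$ is supported in $F$ between these points, and it must vanish there.

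The path $z=x+c$ consequently pays nothing in sections $a,\ldots,a+\Delta$, whereas $x$ pays in section $a$. By Lemma 2 with $\ell=a+1$, the decoder does not output $x$. This holds for every ML path, so a loss occurs.

For large $\Delta$ and $T\ge2\Delta$, the frame holds at least $T/(4\Delta)$ disjoint blocks, and their events are independent. Combining this with (15) gives our last result.

**Theorem 3.** *Fix a nondegenerate time-invariant code with a minimal-basic encoder, and a memoryless channel satisfying (C). There are constants $K$ and $\Delta_0$ such that, for all $\Delta\ge\Delta_0$ and $T\ge2\Delta$,*

$$1-\exp\left\{-TK^{-\Delta}\Delta^{-\alpha\Delta}\right\}\ \le\ P_{\rm loss}\ \le\ TK^{\Delta}\Delta^{-\alpha\Delta}.$$

*In particular, let $T\to\infty$ and $\Delta\sim\gamma\log T/\log\log T$. Then $P_{\rm loss}\to0$ if $\gamma>1/\alpha$, and $P_{\rm loss}\to1$ if $0<\gamma<1/\alpha$.*

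Under (C) the ML path is almost surely unique. The upper bound therefore also limits the increase in word and bit error probability over ML decoding.

## VI. Numerical Values and an Exact Window

Solving (6) gives the following thresholds for Theorem 1.

| $R$ | $1/4$ | $1/3$ | $1/2$ | $2/3$ |
|---|---|---|---|---|
| $b$ | 0.452 | 0.434 | 0.393 | 0.343 |
| $\kappa(R)$ | 4.80 | 5.80 | 8.59 | 13.8 |

For a small code, Section III can determine the lossless window exactly. Consider the $(2,1,2)$ code with octal generators $[7\ 5]$, with states written most recent input first. Every error event begins and ends with label $11$. The only branch between nonzero states with zero label is $01\to10$.

The codewords $11,10,00,10,\ldots,00,10,11$ contain just two labels $11$, so they are minimal. Together with (12), this gives $\alpha=1/2$. On the AWGN channel, losses thus occur at the rate $(\Delta!)^{-1/2}e^{O(\Delta)}$ per level.

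With hard decisions, suppose that $\Delta=8$ causes a loss. The zero-input response has weight $2$ from state $01$ and weight $3$ from states $10$ and $11$. Adding to $x$ the response from the state of $x+z$ gives a bridge. By (2), $\Gamma_t\le2$, and $\Gamma_t\le1$ when $x+z$ is in state $01$.

By (3), the weight of $x+z$ in the window is at most $\Gamma_\ell+\Gamma_{\ell+8}\le4$. It is at least $4$, since no two consecutive labels vanish. Hence $\Gamma_\ell=\Gamma_{\ell+8}=2$. The first label is then nonzero, so the second, fourth, sixth and eighth labels vanish. This gives $\Gamma_{\ell+7}=2$ in state $01$, a contradiction. The same argument applies to the first eight sections of any larger window.

In the other direction, let $L\ge8$ and take

$$y=11,00,00,00,00,10,00,01,00,\ldots,\qquad z=11,10,00,10,00,10,00,01.$$

The zero path is the unique ML path, because $y$ has ones at fewer than half the ones of every error event:

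- Every event has weight at least $5$.
- An event containing three ones of $y$ spans at least six sections and has weight at least $7$.
- An event containing all four starts in section $0$ and spans at least eight sections. Those of weight at most $8$ have inputs $110101$, $101101$, $101011$ and $1010101$, and none of them contains all four.

Since $\mu_1(z)=0$ and $\mu_8(z)=2=\mu_1(0)$, Lemma 2 gives a loss for every $\Delta\le7$. For this code with hard decisions and $L\ge8$, a window is therefore lossless if and only if $\Delta\ge8$. The near-ML rule $\Delta>2(m+1)$ of [15] gives $\Delta=7$, one level short of exactness.

## VII. Concluding Remarks and Future Work

Early elimination was introduced as an approximation, but with a window of suitable width it is an exact decoding rule. For hard decisions and random time-varying codes, that width is $(\kappa(R)+o(1))m$, the length over which unmerged paths must separate by twice Costello's distance. For a fixed nondegenerate code on the AWGN channel, the remaining loss decays factorially, with an exponent set by the long minimal codewords.

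The constant $K$ in Theorem 3 depends on the code and the channel, so that theorem does not replace the earlier estimates at windows of two or three constraint lengths. We have also not estimated the search effort at a lossless window. Two further problems are to extend Theorem 1 to time-invariant ensembles, and to decide whether the quadratic dependence on $m$ allowed by Theorem 2 can occur.
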